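# Identification Radius, Semi-algebraic Operators and a Sharp log log Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Liang bound the number of steps needed to identify the active manifold of a partly smooth operator by a multiple of $\log(1/d)$, where $d$ is the distance from the limit to the boundary of the "local union". We determine how far this dependence can be improved for inclusions $0\in A(x)+B(x)$ with $A$ maximally monotone and $B$ strongly monotone and Lipschitz, in exact real arithmetic. If $A$ is semi-algebraic and $B$ has a Lipschitz Jacobian, a safeguarded Newton scheme identifies in $O(\log\log(1/d))$ steps, uniformly in the coefficients of $A$. For the $\ell_1$-norm in the plane and a smooth black-box $B$, the optimal deterministic query complexity is $\log_2\log_2(1/d)+O(1)$. Without semi-algebraicity, order $\log(1/d)$ is necessary. We also construct non-degenerate group Lasso problems in $\mathbb R^n$, with condition number below 3 and $O(\log n)$-bit entries, on which Forward–Backward splitting needs more than $2^{n/2}$ steps and the Newton scheme needs $O(n\log n)$. Finally, finding the support of a well-conditioned, non-degenerate group Lasso problem is PosSLP-hard.

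## 1 Introduction

Solutions of nonsmooth problems usually have structure, such as a sparsity pattern or a low rank. Partial smoothness, introduced by Lewis [12], describes this structure by a manifold $\mathcal M$. Hare and Lewis [11] showed that, under non-degeneracy, suitable convergent sequences satisfy

$$x^{(k)}\in\mathcal M\quad\text{for all }k\ge K. \tag{1.1}$$

Qin and Liang [18] give a geometric account of (1.1) for a set-valued operator $A$. They form the local union of the sets $x+\gamma A(x)$ along $\mathcal M$, and consider the distance $d$ from $\bar z=\bar x+\gamma\bar u$ to its boundary. Identification occurs once $z^{(k)}=x^{(k)}+\gamma u^{(k)}$ is within $d$ of $\bar z$. For a method with linear rate $\rho$, their Proposition 7 then gives

$$K=\frac{\log(1/d)}{\log(1/\rho)}+O(1). \tag{1.2}$$

Related estimates for functions appear in [13, 15, 19], and degenerate primal-dual problems are treated in [9].

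It is natural to try to beat (1.2) with Newton steps, but the usual theory does not do so. Newton steps on a guessed manifold [3, 23] become fast after the guess is correct. Semismooth Newton methods [17] converge superlinearly for semi-algebraic maps [5], but the neighbourhood where this applies can itself have radius about $d$. Proximal Newton methods avoid this difficulty by solving, at every step, a full inclusion with affine $B$. Estimate (1.2) also leaves open how small $d$ can be when the data are simple.

**Contribution.** We study $0\in A(x)+B(x)$, where $A$ is maximally monotone and $\mathrm{Id}-\gamma B$ is a contraction. Steps are counted in exact real arithmetic.

(i) If $A$ is semi-algebraic and $\nabla B$ is Lipschitz, then $O(\log\log(1/d))$ steps suffice (Theorem 1). A step uses one linear solve, at most two resolvent evaluations, and Jacobians. The constant is not explicit, but it does not depend on the coefficients of $A$. The key is Proposition 1: a semi-algebraic resolvent is poorly approximated by its linearization only near a bounded number of scales.

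(ii) For group norms the leading term is $\log_2\log_2(1/d)$ (Theorem 2). In the plane, no deterministic method with local access to $B$ improves this by more than an additive constant. If $A$ is not assumed semi-algebraic, the order in (1.2) is optimal among deterministic methods with local access to the resolvent (Theorem 3).

(iii) On non-degenerate group Lasso problems with rational data and bounded condition number, the Newton scheme takes polynomially many steps (Corollary 1). Forward–Backward splitting with the standard step-sizes can take exponentially many (Theorem 4).

(iv) On the same class, no method finds the support in polynomial time in the bit model unless PosSLP is in P (Theorem 5).

Several ingredients come from earlier work. Safeguarding a fast step by a fixed-point step is standard [21]. The pointwise link between chain rules and semismoothness is in [7]. Counting scales is in the spirit of the analysis of linear programming by Vavasis and Ye [22]. Theorem 3 uses a resisting oracle [14], and $\log\log$ lower bounds for the *accuracy* of second-order methods are known [2]. Repeated squaring in convex programs goes back to Khachiyan (see [16]), and Tarasov and Vyalyi [20] proved PosSLP-hardness of semidefinite feasibility. Section 5 obtains these two effects in an unconstrained problem whose quadratic part is well conditioned.

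**Paper organization.** Section 2 fixes the setting. Section 3 studies semismoothness across scales. Section 4 contains the upper and lower bounds on identification, and Section 5 treats the group Lasso.

## 2 Notations and preliminaries

Norms are Euclidean or operator norms unless indicated otherwise. We write $\log_+ t=\log\max\{1,t\}$, and $\mathbb B_t(c)$ for a closed ball. For a Lipschitz map $J$, $\partial J$ denotes the Clarke Jacobian [6].

### 2.1 Monotone inclusions and the identification radius

Fix $\gamma>0$ and consider $0\in A(x)+B(x)$ in $\mathbb R^n$, under the following conditions.

- **(H.1)** $A$ is maximally monotone, with resolvent $J=(\mathrm{Id}+\gamma A)^{-1}$.
- **(H.2)** $\mathrm{Id}-\gamma B$ is $\rho$-Lipschitz for some $\rho\in[1/2,1[$. We put $\kappa=1/(1-\rho)\ge2$.
- **(H.3)** $B$ is differentiable and $\nabla B$ is $L$-Lipschitz.

Condition (H.2) holds for small $\gamma$ when $B$ is strongly monotone and Lipschitz.

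The map $S=(\mathrm{Id}-\gamma B)\circ J$ is a $\rho$-contraction, and iterating it is Forward–Backward splitting. Its fixed point is $\bar z=\bar x+\gamma\bar u$, where $\bar x=J(\bar z)$ is the solution and $\bar u=-B(\bar x)$. The residual $r(z)=\|z-S(z)\|$ satisfies

$$\tfrac12 r(z)\le\|z-\bar z\|\le\kappa\, r(z),\qquad r(S(z))\le\rho\, r(z)\le e^{-1/\kappa}r(z). \tag{2.1}$$

**Definition 1 (Identification radius).** For a set $\mathcal M$ containing $\bar x$, let

$$\mathcal U=\bigcup_{x\in\mathcal M}\big(x+\gamma A(x)\big)=J^{-1}(\mathcal M),\qquad d=\operatorname{dist}(\bar z,\mathbb R^n\setminus\mathcal U).$$

*Remark 1.* In [18] the union is truncated to $\varepsilon$-neighbourhoods of $\bar x$ and $\bar u$. Since $J$ and $\mathrm{Id}-J$ are nonexpansive, the truncated radius lies between $\min\{d,\varepsilon,\gamma\varepsilon\}$ and $d$. Partial smoothness and the non-degeneracy condition $\bar u\in\operatorname{ri}A(\bar x)$ serve there to make the radius positive. Our upper bounds need only $d>0$.

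*Example 1 (Group norm).* Partition the coordinates into $m$ groups, and let $A=\partial R$ with $R(x)=\sum_g\|x_g\|$. Singleton groups give the $\ell_1$-norm. Let $\mathcal M$ consist of the points with exactly the same non-zero groups as $\bar x$. On each group $J=\mathrm{Id}-P$, where $P$ projects onto $\mathbb B_\gamma(0)$. Hence $d=\min_g\delta_g$, where

$$\delta_g=\big|\|\bar z_g\|-\gamma\big|=\begin{cases}\|\bar x_g\|,&\bar x_g\ne0,\\ \gamma(1-\|\bar u_g\|),&\bar x_g=0.\end{cases} \tag{2.2}$$

In particular, $d>0$ exactly when the problem is non-degenerate.

### 2.2 Semi-algebraic maps

We say that $A$ is *semi-algebraic of complexity at most $D$* if its graph is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$.

We use the following standard facts [4, 10]. Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic. A semi-algebraic set-valued map with non-empty values has a semi-algebraic selection. Moreover:

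- **(F.1)** For finitely many semi-algebraic functions $g_i(a,t)$, there is $N$ with the following property. For every $a$, at most $N$ points cut $]0,\infty[$ into open intervals on which every $g_i(a,\cdot)$ is $C^1$ and monotone.
- **(F.2)** A semi-algebraic function of $\lambda$ that tends to $0$ as $\lambda\to\infty$ is $O(\lambda^{-\alpha})$ for some $\alpha>0$.
- **(F.3)** If $J$ is Lipschitz and semi-algebraic and $c$ is a $C^1$ curve, then for almost every $t$ we have $(J\circ c)'(t)=Gc'(t)$ for all $G\in\partial J(c(t))$.

Fact (F.3) is [8, Theorem 5.8] applied to each component of $J$. It applies because the rows of $G$ are Clarke subgradients of those components [6, Proposition 2.6.2].

## 3 Semismoothness across scales

The error of a Newton step taken at distance $t>0$ from $z$ is governed by

$$\omega(z,t)=\max\Big\{\tfrac1t\|J(z+h)-J(z)-Gh\|:\ \|h\|=t,\ G\in\partial J(z+h)\Big\}\le2 .$$

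### 3.1 Semi-algebraic resolvents

**Proposition 1.** For all $n,D$ there are $N$, $C_1\ge2$ and $\alpha\in]0,1]$ with the following property. Let $A$ be maximally monotone on $\mathbb R^n$ and semi-algebraic of complexity at most $D$. Then for every $\gamma>0$ and $z\in\mathbb R^n$ there is a set $\Sigma\subset\mathbb R$ of at most $N$ points such that

$$\omega(z,t)\le C_1\exp\big(-\alpha\operatorname{dist}(\log t,\Sigma)\big)\qquad\text{for all }t>0. \tag{3.1}$$

If $\Sigma$ is empty, the right-hand side is read as $0$.

*Remark 2.* For fixed $z$, it is known that $\omega(z,t)=O(t^\alpha)$ as $t\to0$ [5]. That estimate is not uniform in $z$. For soft-thresholding and $z=\gamma-d\in]0,\gamma[$, we have $\omega(z,t)\ge d/t$ for $t>d$. Estimate (3.1) is uniform because the bad scales are allowed to move with $z$.

*Proof.* Operators of complexity at most $D$ are parametrized by their coefficients and a finite choice of Boolean formula. Maximal monotonicity is a first-order condition on these parameters. Collect them, together with $\gamma$ and $z$, into one parameter $a$. Then $J$, $\partial J$ and $\omega=\omega_a(t)$ are jointly semi-algebraic in $a$ and their arguments.

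*Step 1: an integral bound.* Choose a maximizing pair $(h_a(t),G_a(t))$ semi-algebraically, and set

$$\theta(t)=\frac{h_a(t)}t,\qquad q(t)=\frac{J(z+h_a(t))-J(z)}t .$$

Apply (F.1) to $\omega_a$ and to the components of $\theta$ and $q$. Let $\Sigma$ consist of the logarithms of the cut points.

On each resulting interval, differentiate $J(z+t\theta)=J(z)+tq$. By (F.3), $G_a(\theta+t\theta')=q+tq'$ almost everywhere. Since $\|G_a\|\le1$,

$$\omega_a(t)=\|q-G_a\theta\|\le t\big(\|\theta'\|+\|q'\|\big)\quad\text{for almost every }t .$$

The $2n$ components of $\theta$ and $q$ lie in $[-1,1]$ and are monotone on each of at most $N+1$ intervals. Therefore

$$\int_0^\infty\omega_a(t)\,\frac{dt}t\le4n(N+1). \tag{3.2}$$

*Step 2: power decay.* For $\lambda\ge1$ define

$$\Psi(\lambda)=\sup_{a,\,t>0}\ \inf_{s\in[t,\lambda t]}\omega_a(s).$$

This function is semi-algebraic and at most $2$. By (3.2), $\Psi(\lambda)\log\lambda\le4n(N+1)$, so $\Psi$ tends to $0$. By (F.2), $\Psi(\lambda)\le C_1\lambda^{-\alpha}$ for all $\lambda\ge1$, with $C_1\ge2$ and $\alpha\le1$.

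*Step 3: conclusion.* Let $t$ lie in one of the intervals $]t_-,t_+[$. If $\omega_a$ is non-decreasing there, then $\omega_a(t)\le\Psi(\lambda)$ for all $\lambda\in[1,t_+/t[$. Hence $\omega_a(t)\le C_1(t/t_+)^\alpha$, which is $0$ if $t_+=\infty$. If $\omega_a$ is non-increasing, the intervals $[t/\lambda,t]$ give $\omega_a(t)\le C_1(t_-/t)^\alpha$. At a cut point, (3.1) holds because $\omega\le2$. ∎

### 3.2 Group norms

For group norms the bad scales are the numbers $\delta_g$.

**Proposition 2.** In Example 1, let $\delta(t)=\max\big(\{0\}\cup\{\delta_g:\delta_g\le t\}\big)$. Then

$$t\,\omega(\bar z,t)\le 6t^2/\gamma+2\sqrt m\,\delta(t).$$

*Proof.* Elements of $\partial J$ are block diagonal, so consider one group. Put $z=\bar z_g+h_g$. Up to sign, the remainder is $P(z)-P(\bar z_g)-Gh_g$ with $G\in\partial P(z)$.

If $\|h_g\|<\delta_g$, the segment $[\bar z_g,z]$ misses the sphere of radius $\gamma$. Off this sphere the second derivative of $P$ has norm at most $2/\gamma$. The remainder is then at most $\|h_g\|^2/\gamma$.

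If $\|h_g\|\ge\delta_g$, let $z'$ be a point of the sphere nearest to $\bar z_g$, and let $h'=z-z'$. Then $\|h'\|\le2\|h_g\|$, and replacing $\bar z_g$ by $z'$ changes the remainder by at most $2\delta_g$. The new remainder vanishes if $\|z\|<\gamma$. If $\|z\|>\gamma$, let $\theta=z/\|z\|$ and let $\Pi$ project onto $\theta^\perp$. Then $G=\gamma\Pi/\|z\|$, and the new remainder equals

$$\frac{\|P(z)-z'\|^2}{2\gamma}\,\theta+\Big(1-\frac\gamma{\|z\|}\Big)\Pi h' .$$

Its norm is at most $3\|h'\|^2/(2\gamma)\le6\|h_g\|^2/\gamma$. If $\|z\|=\gamma$, then $G$ is a convex combination of the two limiting Jacobians, and the same bound holds. Combining the groups proves the claim. ∎

## 4 Number of steps for identification

### 4.1 Upper bounds

Given $z^{(k)}$, put $x^{(k)}=J(z^{(k)})$, choose any $G_k\in\partial J(z^{(k)})$, and compute

$$\begin{aligned}
V_k&=\mathrm{Id}-\big(\mathrm{Id}-\gamma\nabla B(x^{(k)})\big)G_k,\\
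\hat z^{(k)}&=z^{(k)}-V_k^{-1}\big(z^{(k)}-S(z^{(k)})\big),\\
z^{(k+1)}&=\begin{cases}\hat z^{(k)},&\text{if } r(\hat z^{(k)})\le\rho\, r(z^{(k)}),\\ S(z^{(k)}),&\text{otherwise.}\end{cases}
\end{aligned} \tag{4.1}$$

By (H.2), $V_k$ is invertible and $\|V_k^{-1}\|\le\kappa$. The scheme uses neither $\mathcal M$ nor $d$.

A *query* at $z$ evaluates $J$ and an element of $\partial J$ at $z$, and $B$ and $\nabla B$ at $J(z)$. A step costs one query if $\hat z^{(k)}$ is accepted, and two otherwise.

Write $r_k=r(z^{(k)})$ and $e_k=\|z^{(k)}-\bar z\|$. If $r_k=0$, the scheme stays at $\bar z$, so we only consider indices with $r_k>0$.

**Lemma 1.** Under (H.1)–(H.3),

$$r_{k+1}\le\min\{\rho r_k,\ r(\hat z^{(k)})\},\qquad r(\hat z^{(k)})\le2\kappa\Big(e_k\,\omega(\bar z,e_k)+\tfrac12\gamma Le_k^2\Big).$$

*Proof.* The first inequality follows from the acceptance test and (2.1). For the second, put $x=x^{(k)}$ and $h=z^{(k)}-\bar z$. Then

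$$V_k(\hat z^{(k)}-\bar z)=\big(\mathrm{Id}-\gamma\nabla B(x)\big)(x-\bar x-G_kh)-\gamma\big(B(x)-B(\bar x)-\nabla B(x)(x-\bar x)\big).$$

Now use $\|x-\bar x\|\le e_k$, (H.3) and (2.1). ∎

**Theorem 1 (Semi-algebraic operators).** Assume (H.1)–(H.3), and let $A$ be semi-algebraic of complexity at most $D$. If $d>0$, then from any starting point the scheme (4.1) satisfies $x^{(k)}\in\mathcal M$ for all

$$k\ \ge\ \kappa\log_+(\kappa\gamma Lr_0)+C\Big(\kappa\log\kappa+\log\log\big(3+\kappa r_0/d\big)\Big),$$

where $C$ depends only on $n$ and $D$.

*Remark 3.* The theorem covers the subdifferentials of the nuclear norm and of total variation, the normal cone of the semidefinite cone, and their sums with skew linear maps. The first term vanishes when $B$ is affine.

*Proof.* Take $\Sigma$ from Proposition 1 at $\bar z$. If $L>0$, add the point $-\log(\gamma L)$ to it.

For $k\ge k_0=\lceil\kappa\log_+(\kappa\gamma Lr_0)\rceil$ we have $\gamma Le_k\le1$, and therefore $\gamma Le_k\le\exp(-\alpha\operatorname{dist}(\log e_k,\Sigma))$. Put $\ell_k=\log r_k$ and $D_k=\operatorname{dist}(\ell_k,\Sigma)$. By (2.1), $|\log e_k-\ell_k|\le\log\kappa$. Lemma 1 and (3.1) then give

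$$r_{k+1}\le2\kappa^3(C_1+1)\,e^{-\alpha D_k}\,r_k .$$

Let $\Delta=\frac2\alpha\log\big(2\kappa^3(C_1+1)\big)\ge1$. For $k\ge k_0$ we obtain

$$\ell_{k+1}\le\ell_k-1/\kappa\ \text{ always},\qquad \ell_{k+1}\le\ell_k-\alpha D_k/2\ \text{ if }D_k>\Delta. \tag{4.2}$$

We count the indices $k\ge k_0$ with $r_{k+1}\ge d/\kappa$. For each of them, $\ell_k-\ell_{k+1}\le\Lambda:=\log(3+\kappa r_0/d)$.

- If $D_k\le\Delta$, then $\ell_k$ lies in one of at most $N+1$ intervals of length $2\Delta$. By (4.2), there are at most $(N+1)(2\Delta\kappa+1)$ such indices.
- If $2^j\Delta<D_k\le2^{j+1}\Delta$ with $j\ge0$, then $\ell_k$ lies in one of at most $2(N+1)$ intervals of length $2^j\Delta$. The step decreases $\ell_k$ by at least $\alpha2^{j-1}\Delta$. So each $j$ accounts for at most $2(N+1)(2/\alpha+1)$ indices. Moreover $\alpha2^{j-1}\Delta\le\Lambda$, which forces $j\le\log_2(2\Lambda/\alpha)$.

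The total is $O(\kappa\log\kappa+\log\Lambda)$, with a constant depending only on $n$ and $D$. Since $r_k$ decreases, all later iterates satisfy $e_k\le\kappa r_k<d$. They lie in $\mathcal U$, so $x^{(k)}\in\mathcal M$. ∎

**Theorem 2 (Group norms).** In Example 1, assume (H.2), (H.3) and $d>0$. Then the iterates $x^{(k)}$ of (4.1) enter $\mathcal M$ and remain there after at most

$$\log_2\log_2(2+\gamma/d)+C\kappa\Big(m\log(m\kappa)+\log_+\big((\gamma^{-1}+\gamma L)r_0\big)\Big)$$

queries, where $C$ is an absolute constant.

*Proof.* Let $\beta=\kappa^3(24/\gamma+2\gamma L)$. Lemma 1 and Proposition 2 give

$$r(\hat z^{(k)})\le\tfrac12\beta r_k^2+4\kappa\sqrt m\,\delta(e_k).$$

Call $k$ *exceptional* if $r(\hat z^{(k)})>\beta r_k^2$. In that case some group $g$ satisfies

$$r_k\ge\delta_g/\kappa\qquad\text{and}\qquad r_{k+1}\le8\kappa\sqrt m\,\delta_g .$$

The residual shrinks by the factor $e^{-1/\kappa}$ at every step. Hence each group accounts for at most $2+\kappa\log(8\kappa^2\sqrt m)$ exceptional indices.

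After $\lceil\kappa\log_+(2\beta r_0)\rceil$ steps we have $\beta r_k\le1/2\le\rho$. From then on, every non-exceptional step is accepted, costs one query, and satisfies $\beta r_{k+1}\le(\beta r_k)^2$. After $j$ such steps,

$$e_k\le(\kappa/\beta)\,2^{-2^j}<\gamma\,2^{-2^j}.$$

This is below $d$ for $j=\lceil\log_2\log_2(2+\gamma/d)\rceil$. Every other step costs at most two queries. ∎

### 4.2 Lower bounds

Let $n=2$, $\gamma=1$, $\rho=1/2$ and $b=(2,1)$. We consider two classes of problems.

- **Class I.** $A=\partial\|\cdot\|_1$ is known and $B=\nabla f$ is hidden. Here $f$ is $C^\infty$, $\|\nabla^2f-\mathrm{Id}\|\le1/2$, and $\nabla^2f$ is 1-Lipschitz.
- **Class II.** $B(x)=x/2-b$ is known and the resolvent $J$ of $A=\partial\|\cdot\|_1+\nabla\varphi$ is hidden. Here $\varphi$ is $C^\infty$ and $0\preceq\nabla^2\varphi\preceq\mathrm{Id}$.

In both classes we require non-degeneracy and $\|\bar x\|\le2$. The operator $A$ is partly smooth relative to the set $\mathcal M$ of points with the same support as $\bar x$.

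An algorithm queries the hidden map at points of its choice, and then returns the support of $\bar x$. The oracle may reveal any *local* information, including all derivatives. Formally, two maps that agree near the query point give the same answer.

**Theorem 3 (Lower bounds).** There is an absolute constant $c>0$ such that every deterministic algorithm making $k$ queries errs

(i) on a problem of Class I with $d\ge2^{-c2^k}$;

(ii) on a problem of Class II with $d\ge2^{-c(k+1)}$.

Consequently, as $\delta\to0$, the optimal number of queries for the problems with $d\ge\delta$ is $\log_2\log_2(1/\delta)+O(1)$ in Class I, and $\Theta(\log(1/\delta))$ in Class II.

*Remark 4.* Class I satisfies the assumptions of Theorems 1 and 2, so their dependence on $d$ is optimal. This lower bound uses non-affine $B$. Class II satisfies (H.1)–(H.3) with $L=0$, so semi-algebraicity cannot simply be dropped from Theorem 1.

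*Proof.* Fix a $C^\infty$ function $\phi$ that equals 1 on $\mathbb B_{1/2}(0)$ and is supported in the open unit ball. For a unit vector $v$, put $\psi_v(x)=\langle v,x\rangle\phi(x)$. Let $C_\phi\ge1$ bound the second and third derivatives of all $\psi_v$. Put $a=1/(16C_\phi)$, $t_0=1/2$, and

$$t_{j+1}=at_j^2\ \text{ in Class I},\qquad t_{j+1}=at_j\ \text{ in Class II}.$$

*Construction.* Start with $f_0(x)=\frac12\|x\|^2-\langle b,x\rangle$ and $c_0=(1,0)$. Given a unit vector $v_j$, define

$$f_{j+1}(x)=f_j(x)-4t_{j+1}t_j\,\psi_{v_j}\Big(\frac{x-c_j}{t_j}\Big),\qquad c_{j+1}=c_j+4t_{j+1}v_j .$$

Let $K_j=\mathbb B_{t_j}(c_j)$. Since $t_{j+1}\le t_j/16$, we have $K_{j+1}\subset\mathbb B_{t_j/2}(c_j)$. By induction,

$$\nabla f_{j+1}(x)=x-c_{j+1}-(1,1)\qquad\text{on }\mathbb B_{t_j/2}(c_j). \tag{4.3}$$

The Hessians of the perturbations are supported in disjoint annuli and have norm at most $1/4$. In Class I their third derivatives also have norm at most $1/4$. Thus $f=f_j$ meets the derivative bounds of Class I, and $\varphi=f_j-\frac14\|x\|^2+\langle b,x\rangle$ meets those of Class II. In both cases $A+B=\partial\|\cdot\|_1+\nabla f_j$. Note that $x_1\ge1/2$ on $K_0$.

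*Answering the queries.* At query number $j+1$, choose $v_j=\pm(1,0)$ as follows, and answer according to $f_{j+1}$.

In Class I, the two candidates for $K_{j+1}$ are disjoint. Choose one that does not contain the query point.

In Class II, let $z$ be the query point. If $x=J(z)$ lies in $K_{j+1}$, then (4.3) gives $z_1=\frac32x_1-(c_{j+1})_1+2$. So $z_1$ is within $\frac32t_{j+1}$ of $\frac12(c_{j+1})_1+2$. The two candidates for the latter number are $4t_{j+1}$ apart. We can therefore choose the sign so that $J(z)\notin K_{j+1}$.

All later perturbations are supported in $K_{j+1}$. In either class, they leave the hidden map unchanged near this query point.

*Two indistinguishable problems.* After $k$ queries take $v_k=\pm(0,1)$, and put $t=t_{k+1}$. Both choices agree with all the answers. By (4.3), the solutions are

$$\bar x^+=c_k+(0,4t),\qquad\bar x^-=c_k ,$$

with $\ell_1$-subgradients $(1,1)$ and $(1,1-4t)$. Both lie in $K_0$ and are non-degenerate. Their supports differ, so the algorithm errs on one of them.

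In Class I, (2.2) gives $d=4t$. In Class II, let $\|z-\bar z\|<4t$. Then $x=J(z)$ is within $8t\le t_k/2$ of $c_k$. Hence $x_1>0$, and (4.3) gives

$$z_2\pm4t\in\tfrac32x_2+\partial|\cdot|(x_2).$$

For the sign $+$ we have $\bar z_2=1+2t$, so $x_2>0$. For the sign $-$ we have $\bar z_2=1$, so $x_2=0$. Thus $d\ge4t$.

Finally, $t=(a/2)^{2^{k+1}}/a$ in Class I and $t=a^{k+1}/2$ in Class II. This proves (i) and (ii).

In both classes $\|\bar z\|\le4$. Starting from $z^{(0)}=0$, the matching upper bounds follow from Theorem 2 in Class I, and from iterating $S$ in Class II. ∎

## 5 Applications

We now consider the group Lasso in the form

$$\min_{x\in\mathbb R^n}\ \tfrac12\langle Qx,x\rangle-\langle b,x\rangle+\sum_g\|x_g\|, \tag{5.1}$$

where $Q$ is symmetric positive definite. We say that the data have *$\tau$ bits* if they are rational, with numerators and a common denominator of at most $\tau$ bits.

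### 5.1 Polynomially many Newton steps

**Corollary 1.** Suppose (5.1) is non-degenerate, has $\tau$-bit data, and $Q$ has condition number at most $\kappa$, where $\kappa\ge2$. Take $\gamma=1/\|Q\|$, $\rho=1-1/\kappa$ and $z^{(0)}=0$. Then (4.1) identifies $\mathcal M$ in $O\big(\kappa(n\log(n\kappa)+\tau)\big)$ steps.

*Proof.* The triple $(\bar x,\bar u,(\|\bar x_g\|)_g)$ is the unique solution $(x,u,\nu)$ of

$$Qx+u=b,\quad x_g=\nu_gu_g,\quad\nu_g\ge0,\quad\|u_g\|^2\le1,\quad\nu_g(1-\|u_g\|^2)=0 .$$

Thus each of the numbers $\|\bar x_g\|$ and $1-\|\bar u_g\|^2$ is defined by an existential formula of degree 3 in at most $3n$ quantified variables.

Quantifier elimination [4, Theorem 14.16] gives an equivalent quantifier-free formula whose polynomials have integer coefficients of $\tau2^{O(n)}$ bits. The number is a root of a non-zero polynomial among them. By Cauchy's root bound, it is zero or at least $2^{-\tau2^{O(n)}}$.

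Since $\gamma\le2^\tau$, (2.2) gives $\log_2\log_2(2+\gamma/d)=O(n+\log\tau)$. Apply Theorem 2 with $L=0$ and $r_0=\gamma\|b\|$. ∎

### 5.2 Squaring networks

The curvature of the Euclidean norm lets one group square a signal and pass it to the next.

Take a finite set of nodes, arranged in layers $0,\dots,T$ with $T\ge1$. Layer 0 is a single node "in", and layer $T$ is a single node "out". Let $W$ have a row for every node and a column for every node other than out. Assume that

- $W_{ij}=0$ unless $i$ lies in the layer after that of $j$;
- all absolute row sums and column sums of $W$ are at most $1/8$, so that $\|W\|\le1/8$.

Give each node $i\ne\mathrm{out}$ a group $x_i=(p_i,q_i)\in\mathbb R^2$, and give out the scalar group $q_{\rm out}$. Write $x=(p,q)$, let $\mathbf e_i$ be the coordinate vectors for $q$, and set

$$H=\begin{pmatrix}\mathrm{Id}&W^\top\\ W&\mathrm{Id}\end{pmatrix},\quad x^\circ=(\mathbf 1,\tfrac18\mathbf e_{\rm in}),\quad u^\circ=(\mathbf 1,\mathbf e_{\rm out}),\quad Q=H^{-1},\quad b=Qx^\circ+u^\circ. \tag{5.2}$$

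The spectrum of $Q$ lies in $[8/9,8/7]$.

**Lemma 2.** There are numbers $\xi_i$ and $\theta_j$ such that

$$\xi_{\rm in}=\tfrac18,\qquad\xi_i=\tfrac18\sum_jW_{ij}\,\theta_j\,\xi_j^2\quad(i\neq\mathrm{in}), \tag{5.3}$$

and the following hold, where $\mu_l$ is the maximum of $|\xi_i|$ over layer $l$.

(i) $\mu_{l+1}\le\mu_l^2/8$, and hence $\mu_l\le8^{-2^l}$.

(ii) $|\theta_j-1|\le4\mu_l^2$ for $j$ in layer $l<T$.

(iii) The solution of (5.1) satisfies $0<\|\bar x_i\|\le2$ for $i\ne\mathrm{out}$, and

$$\bar x_{\rm out}=\max\{\xi_{\rm out},0\},\qquad\bar u_{\rm out}=1+\min\{\xi_{\rm out},0\}.$$

In particular, the problem is non-degenerate whenever $\xi_{\rm out}\ne0$.

*Proof.* Write $\bar x=(p,q)$ and $\bar u-u^\circ=(-w,s)$. Optimality reads $\bar x=x^\circ-H(\bar u-u^\circ)$, that is,

$$p=\mathbf 1+w-W^\top s,\qquad q+s=\tfrac18\mathbf e_{\rm in}+Ww=:\xi .$$

Since $u^\circ\in\partial R(\mathbf 1,0)$, monotonicity gives

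$$0\le\langle\bar x-(\mathbf 1,0),\bar u-u^\circ\rangle\le\tfrac18\|\bar u-u^\circ\|-\tfrac78\|\bar u-u^\circ\|^2 .$$

Thus $\|\bar u-u^\circ\|\le1/7$, and every $p_i\ge1-9/56>0$.

For $i\ne\mathrm{out}$ put $\nu_i=\|\bar x_i\|$, so that $(1-w_i,s_i)=(p_i,q_i)/\nu_i$. It follows that

$$0\le w_i<1,\qquad w_i(2-w_i)=s_i^2,\qquad\xi_i=(1+\nu_i)s_i .$$

Hence $w_i=\theta_i\xi_i^2/8$ with $\theta_i=8/\big((1+\nu_i)^2(2-w_i)\big)$. This gives (5.3). Also $w_i\le s_i^2\le\xi_i^2$, which gives (i).

At the output, $\bar x_{\rm out}+\bar u_{\rm out}=1+\xi_{\rm out}$ and $|\xi_{\rm out}|<1$. Soft-thresholding gives the formulas in (iii), and $|s_{\rm out}|\le|\xi_{\rm out}|$.

For $i$ in layer $l<T$, we now have $|(W^\top s)_i|\le\mu_{l+1}/8\le\mu_l^2/64$. Therefore

$$|\nu_i-1|=\frac{|2w_i-(W^\top s)_i|}{1-w_i}\le3\mu_l^2 .$$

So $\nu_i\le2$, and $1-3\mu_l^2\le\theta_i\le(1-\frac72\mu_l^2)^{-1}$. Since $\mu_l^2\le1/64$, this gives (ii). ∎

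### 5.3 Exponentially many Forward–Backward steps

**Theorem 4.** For every even $n\ge4$ there is a non-degenerate problem (5.1) with groups of size at most two, $O(\log n)$-bit data and condition number below 3, which has the following property. Forward–Backward splitting started at $0$, with any sequence of step-sizes in $]0,1/\|Q\|]$, satisfies

$$x^{(k)}\notin\mathcal M\qquad\text{for all }0\le k\le2^{n/2}.$$

On the same problem, the scheme (4.1) identifies $\mathcal M$ in $O(n\log n)$ steps.

*Remark 5.* With step-size $1/\|Q\|$, the Forward–Backward error shrinks by a factor of at least $3/2$ at every step. Identification is slow only because $d$ is doubly exponentially small.

*Proof.* Let $T=n/2-1$. Take one node per layer, with all weights $1/8$ except the last, which is $-1/8$. Denote the matrix from (5.2) by $Q_0$, the objective by $\Phi$, its minimizer by $\bar x$, and the output coordinate by $y$. By Lemma 2,

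$$\bar y=0,\qquad\bar u_{\rm out}=1-\zeta,\qquad0<\zeta\le8^{-2^T}.$$

The matrix $Q_0$ is the direct sum of $(1)$ and of $2\times2$ blocks with diagonal entries $64/63$ and off-diagonal entries $\pm8/63$.

Add one scalar group $t$, and minimize

$$\Phi(x)+\tfrac1{16}\,y\,(t-4n)+\tfrac14(t-4n)^2-t+|t| .$$

This is a problem (5.1) in $\mathbb R^n$, with non-degenerate solution $(\bar x,4n)$. Its data have denominator 1008 and numerators $O(n)$. Its matrix $Q$ has spectrum in $[\frac7{16},\frac87+\frac1{16}]$, so the condition number is below 3. The last assertion follows from Corollary 1. Since $\|Q\|\ge8/7$, every step-size satisfies $\gamma_k\le7/8$.

Write the iterates as $(x^{(k)},t^{(k)})$, and put $a_k=\|x^{(k)}-\bar x\|$ and $\eta_k=4n-t^{(k)}$. We claim that

$$4n\,2^{-k}\le\eta_k\le4n,\qquad a_k\le\eta_k/4. \tag{5.4}$$

This holds for $k=0$, because $a_0\le2\sqrt T\le n$.

Assume (5.4) at step $k$. Then $t^{(k)}\ge0$ and $|y^{(k)}|\le\eta_k/4$. The argument of the soft-thresholding in the $t$-coordinate is $t^{(k)}+\gamma_k+\gamma_k(\eta_k/2-y^{(k)}/16)$, which exceeds $\gamma_k$. Hence

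$$\eta_k\ \ge\ \eta_{k+1}\ \ge\ \big(1-\tfrac{33}{64}\gamma_k\big)\eta_k\ \ge\ \eta_k/2 .$$

Since the proximal operator is nonexpansive,

$$a_{k+1}\le\big(1-\tfrac89\gamma_k\big)a_k+\tfrac1{16}\gamma_k\eta_k\le\big(1-\tfrac{23}{36}\gamma_k\big)\frac{\eta_k}4\le\frac{\eta_{k+1}}4 .$$

This proves (5.4).

Now suppose $y^{(k)}\ge0$. The argument of the soft-thresholding in the $y$-coordinate is at least

$$\gamma_k(1-\zeta)+\big(1-\tfrac{64}{63}\gamma_k\big)y^{(k)}-\tfrac8{63}\gamma_ka_k+\tfrac1{16}\gamma_k\eta_k\ >\ \gamma_k+\gamma_k\Big(\frac{\eta_k}{33}-\zeta\Big).$$

For $k\le2^{T+1}$, (5.4) gives $\eta_k\ge16\cdot4^{-2^T}\ge33\zeta$, so $y^{(k+1)}>0$. By induction from $y^{(0)}=0$, we get $y^{(k)}>0=\bar y$ for $1\le k\le2^{n/2}$. The starting point $0$ is not in $\mathcal M$ either. ∎

### 5.4 Hardness in the bit model

A straight-line program is a sequence $v_0=1,v_1,\dots,v_s$ in which each later term is the sum, difference or product of two earlier ones. PosSLP is the problem of deciding whether $v_s>0$. No polynomial-time algorithm for it is known to us, and the sum-of-square-roots problem reduces to it [1].

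**Theorem 5.** PosSLP reduces in polynomial time to deciding whether a given coordinate of the solution of (5.1) is non-zero. This holds even for non-degenerate problems with rational data, groups of size at most two, and condition number at most $9/7$.

*Proof.* Replacing the output $v$ by $2v-1$, we may assume that $v_s$ is a non-zero integer.

*Layered form.* Put $T_0=s+1$, $Y^0=(1)$ and $Y^{T_0}=(v_s)$. For $1\le l\le s$, let $Y^l$ list the numbers $(v_i\pm v_j)/2$ with $0\le i,j<l$. Squares and products of vectors are taken entrywise.

For $i,j<l$, the product $v_iv_j$ is a difference of two entries of $(Y^l)^2$. So is $v_i=v_iv_0$. Hence

$$Y^{l+1}=W_l\,(Y^l)^2\qquad(0\le l<T_0),$$

where the matrices $W_l$ have half-integer entries and absolute row sums at most 4. They can be read off from the program in polynomial time.

*The network.* Start with a chain of single-node layers $0,\dots,T_0+1$, with weights $1/8$. Let its last node represent $Y^0$. Append layers for $Y^1,\dots,Y^{T_0}$, with weights $aW_l$, where $1/a$ is 32 times the total number of nodes. The conditions of Section 5.2 hold, and the data (5.2) are computable in polynomial time.

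*Error analysis.* By Lemma 2, the value $\varepsilon$ of $\xi$ at the end of the chain satisfies $0<\varepsilon\le8^{-2^{T_0+1}}$. From that layer on, $|\theta_j-1|\le4\varepsilon^2\le\varepsilon$.

Put $c_0=\varepsilon$ and $c_{l+1}=ac_l^2/8$. Let $Z^l$ be the vector of values $\xi_i/c_l$ on the layer representing $Y^l$. By (5.3),

$$Z^0=Y^0,\qquad Z^{l+1}=W_l\big(\theta\,(Z^l)^2\big).$$

Let $R_l=8^{2^l-1}$, so that $R_{l+1}=8R_l^2$. By induction, $R_l$ bounds both $\|Y^l\|_\infty$ and $\|Z^l\|_\infty$. The errors $E_l=\|Z^l-Y^l\|_\infty$ satisfy $E_{l+1}\le4(\varepsilon R_l^2+2R_lE_l)$, that is,

$$\frac{E_{l+1}}{R_{l+1}}\le\frac{E_l}{R_l}+\frac\varepsilon2 .$$

Therefore $E_{T_0}\le T_0\,\varepsilon R_{T_0}\le T_0\,8^{-2^{T_0}}<1$.

It follows that $\xi_{\rm out}$ is non-zero and has the sign of $v_s$. By Lemma 2, the problem is non-degenerate, and $\bar x_{\rm out}\ne0$ exactly when $v_s>0$. ∎

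## 6 Conclusion

For strongly monotone inclusions, the $\log(1/d)$ estimate of [18] has the optimal order among deterministic local-oracle methods when no bound on the complexity of $A$ is assumed. When $A$ is semi-algebraic of bounded complexity and $\nabla B$ is Lipschitz, the optimal order is $\log\log(1/d)$. On well-conditioned, non-degenerate group Lasso problems, this is the difference between exponentially and polynomially many steps. The polynomial count relies on exact arithmetic, and it cannot be turned into polynomial bit complexity unless PosSLP is in P.

We have not determined whether the constant of Theorem 1 can be taken polynomial in the dimension for the nuclear norm, or what happens when $B$ is merely monotone.

## References

1. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38 (2009).
2. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178 (2019).
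3. G. Bareilles, F. Iutzeler, J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. *Math. Program.* 200 (2023).
4. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer (2006).
5. J. Bolte, A. Daniilidis, A. S. Lewis. Tame functions are semismooth. *Math. Program.* 117 (2009).
6. F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley (1983).
7. D. Davis, D. Drusvyatskiy. Conservative and semismooth derivatives are equivalent for semialgebraic maps. *Set-Valued Var. Anal.* 30 (2022).
8. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20 (2020).
9. M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436 (2026).
10. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).
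11. W. L. Hare, A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11 (2004).
12. A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13 (2002).
13. J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of Forward–Backward-type methods. *SIAM J. Optim.* 27 (2017).
14. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).
15. J. Nutini, M. Schmidt, W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.* 13 (2019).
16. G. Pataki, A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.* 34 (2024).
17. L. Qi, J. Sun. A nonsmooth version of Newton's method. *Math. Program.* 58 (1993).
18. Z. Qin, J. Liang. Partial smoothness, subdifferentials and set-valued operator. arXiv:2501.15540 (2025).
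19. Y. Sun, H. Jeong, J. Nutini, M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. *AISTATS* (2019).
20. S. P. Tarasov, M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156 (2008).
21. A. Themelis, P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control* 64 (2019).
22. S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74 (1996).
23. Z. Xia, M. Tao. Bridging identification and second-order acceleration: a fast alternating minimization framework for composite optimization. arXiv:2606.24600 (2026).
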